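# SHARP RESIDUAL RATES FOR COMMON SOLUTIONS OF MONOTONE INCLUSION PROBLEMS WITH OSCILLATING PARAMETERS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a real Hilbert space, let $A$ be inverse-strongly monotone, and let $B$ and $F$ be maximal monotone. Hojo and Takahashi approximated a point of $(A+B)^{-1}0\cap F^{-1}0$ by an averaged Halpern-type iteration whose step sizes $\lambda_n$ and resolvent parameters $r_n$ may oscillate. We determine what the oscillation costs. Suppose that $(\lambda_n,r_n)$ obeys moduli of continuity $w_n$, and that these moduli and the anchor weights $\alpha_n$ decrease slowly with $n$. Then the worst-case fixed point residual, over all Hilbert spaces, operators and parameters obeying the moduli, has the exact order of the solution $\omega_n$ of
$$\omega_n=\alpha_n+w_n\big(1/(\sqrt{\alpha_n}+\omega_n)\big).$$
In particular, the order $\alpha_n$ is guaranteed if and only if $w_n(\alpha_n^{-1/2})=O(\alpha_n)$. For linear moduli, the worst-case sum of the residuals of the two separate inclusions has the exact order $\sqrt{\omega_n}$. The lower bounds are attained by skew-symmetric matrices, and they apply to equilibrium problems as well.

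## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We work with the following data.

- $A:C\to H$ is $\alpha$-inverse-strongly monotone for some $\alpha>0$, that is, $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.
- $B$ and $F$ are maximal monotone, $\operatorname{dom}F\subset C$, and $Z=(A+B)^{-1}0\cap F^{-1}0$ is nonempty. Their resolvents are $J_\lambda=(I+\lambda B)^{-1}$ and $T_r=(I+rF)^{-1}$.
- $G$ is bounded, linear and self-adjoint, with $\langle Gx,x\rangle\ge\bar\gamma\|x\|^2$. The map $g:H\to H$ is $k$-Lipschitz with $0\le k<1$. The number $\gamma>0$ satisfies $\mu:=\bar\gamma-\gamma k>0$.

Starting from $x_1\in H$, put
$$
\begin{aligned}
u_n&=T_{r_n}x_n,\qquad z_n=J_{\lambda_n}(I-\lambda_nA)u_n,\\
x_{n+1}&=\beta_nx_n+(1-\beta_n)\{\alpha_n\gamma g(x_n)+(I-\alpha_nG)z_n\}.
\end{aligned}\tag{1.1}
$$
Liu [9] treated a special case with $\beta_n=0$, assuming that the parameter sequences have bounded variation. Hojo and Takahashi [6] showed that averaging makes this assumption unnecessary.

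**Theorem 1** ([6, Theorem 7]). *Let $\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Let $0<a\le\lambda_n\le2\alpha$, $r_n>0$ and $\liminf r_n>0$. Then $\{x_n\}$ converges strongly to the unique point $z_0$ with $z_0=P_Z(I-G+\gamma g)z_0$.*

We ask how far this theorem can be made quantitative. The distance $\|x_n-z_0\|$ has no rate independent of the operators, as one sees from $A=B=0$ and $F=\varepsilon I$ with $\varepsilon$ small. The natural quantities are the residuals through which the proof in [6] passes:
$$\Delta_n=\|x_n-z_n\|,\qquad \rho_n=\|x_n-u_n\|+\|u_n-z_n\|.$$
The first is the fixed point residual. The second certifies the two inclusions separately, because $(x_n-u_n)/r_n\in Fu_n$ and $(u_n-z_n)/\lambda_n\in Au_n+Bz_n$.

Rates are known for related schemes. Sabach and Shtern [12] and Lieder [8] obtained the order $1/n$ for one fixed mapping. For two fixed mappings, Leuştean and Pinto [7] obtained $1/n$ for the steps and $n^{-1/2}$ for the separate residuals. For variable parameters, the closest results are due to Cheval [2], Cheval and Leuştean [3], and Firmino and Leuştean [5]. They reach the order $1/n$ for parameters with increments of order $n^{-2}$, and the general rates of [2] require summable increments. For alternating resolvents, Dinis and Pinto [4] give rates of metastability. We know of no published lower bound that measures the effect of varying parameters on these residuals.

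We measure the variation as follows. A *modulus* is a nondecreasing function $w:(0,\infty)\to(0,\infty)$ such that $w(t)/t$ is nonincreasing and $w(1)\le1$. The parameters *obey* the moduli $\{w_n\}$ if
$$|\lambda_j-\lambda_n|+|r_j-r_n|\le w_n(j-n)\qquad\text{for all }j>n.\tag{1.2}$$
*Linear* moduli $w_n(t)=\delta_nt$ bound the increments. Constant moduli bound only the amplitude of the oscillation. Fix $b\in(0,1/2]$ and $\tau\in(0,b/16]$, and assume that for all $n$:

- **(C1)** $b\le\beta_n\le1-b$;
- **(C2)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $(1-\tau\alpha_n)\alpha_n\le\alpha_{n+1}\le\alpha_n$;
- **(C3)** $(1-\tau\alpha_n)w_n\le w_{n+1}\le w_n$.

Condition (C2) admits $\alpha_n=(n+n_*)^{-p}$ with $0<p<1$, and $\alpha_n=h/(n+n_*)$ with $h\ge1/\tau$, for a large shift $n_*$. Define $\omega_n$ and $s_n$ by
$$\omega_n=\alpha_n+w_n(1/s_n),\qquad s_n=\sqrt{\alpha_n}+\omega_n.\tag{1.3}$$

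In this paper we prove that, under (C1)–(C3) and for $\tau$ small relative to $\mu$, the worst case of $\Delta_n$ has the exact order $\omega_n$. For linear moduli the worst case of $\rho_n$ has the exact order $\sqrt{\omega_n}$. Thus, for each $n$, the order of $\Delta_n$ is decided by the modulus at the single scale $1/s_n$.

Bounded variation turns out not to be the relevant property. Take $\alpha_n=h/(n+n_*)$ with $h$ large. The sequence $r_n=2+(-1)^n/(n+n_*)$ has unbounded variation and still gives $\Delta_n=O(1/n)$. In contrast, the summable bound $n^{-q}$ on the increments, with $1<q<3/2$, guarantees only the order $n^{1/2-q}$. The threshold $3/2$ replaces the exponent $2$ used in [2, 3, 5]. Those papers do cover more general spaces and smaller values of $h$.

Our upper bound refines the recursion for consecutive residuals used in [12, 2, 3]. We split the parameters into a smooth part and a small part, as for a $K$-functional, and show that averaging lets the small part enter only quadratically. The lower bounds borrow two devices from other fields: resonant forcing, as in the growth of Sobolev norms [1], and successive shear flows, as in mixing [11].

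## 2. Preliminaries

Write $\theta_n=1-\beta_n$. Resolvents are firmly nonexpansive, and $Q_\lambda=J_\lambda(I-\lambda A)$ is nonexpansive on $C$ for $0<\lambda\le2\alpha$. We use two known inequalities. By [10],
$$\|I-tG\|\le1-t\bar\gamma\qquad(0<t\le\|G\|^{-1}).\tag{2.1}$$
By [13] (see also [6, Section 2]), the resolvents of any maximal monotone operator satisfy
$$\|T_rx-T_{r'}x\|\le\frac{|r-r'|}{r}\,\|x-T_rx\|.\tag{2.2}$$
A modulus is continuous and satisfies
$$\min\{1,u\}\,w(t)\le w(ut)\le\max\{1,u\}\,w(t)\qquad(u,t>0).\tag{2.3}$$
Condition (C2) implies
$$1/\alpha_{n+1}\le1/\alpha_n+1,\tag{2.4}$$
so $\sum\alpha_n=\infty$.

**Lemma 2.** *Under (C2) and (C3), equation (1.3) has a unique positive solution $\omega_n$. Moreover,*
$$\alpha_n\le\omega_n\le\alpha_n+1,\qquad\omega_{n+1}\ge(1-\tau\alpha_n)\omega_n .$$
*If $w_n(t)=\delta_nt^p$ with $0\le p\le1$, then $\omega_n-\alpha_n$ lies between $m_n/3$ and $m_n$, where*
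$$m_n=\min\{\delta_n^{1/(1+p)},\ \delta_n\alpha_n^{-p/2}\}.$$

*Proof.* The map $\omega\mapsto\alpha_n+w_n(1/(\sqrt{\alpha_n}+\omega))$ is positive, continuous and nonincreasing, so it has exactly one fixed point. If $s_n\ge1$, then $\omega_n-\alpha_n\le w_n(1)\le1$. If $s_n<1$, then $\omega_n<1$.

If $\omega_{n+1}<\omega_n$, then $s_{n+1}\le s_n$, and hence
$$\omega_{n+1}\ge\alpha_{n+1}+w_{n+1}(1/s_n)\ge(1-\tau\alpha_n)\omega_n.$$
For the last claim, put $\varepsilon=\omega_n-\alpha_n=\delta_ns_n^{-p}$ and use $\max\{\sqrt{\alpha_n},\varepsilon\}\le s_n\le3\max\{\sqrt{\alpha_n},\varepsilon\}$. ∎

For $p=(\lambda,r)\in[a,2\alpha]\times[a,\infty)$, put
$$S_p=Q_\lambda T_r,\qquad\rho_p(x)=\|x-T_rx\|+\|T_rx-S_px\|,$$
and let $|p-p'|=|\lambda-\lambda'|+|r-r'|$. The function $\rho_p$ is $4$-Lipschitz.

**Lemma 3.** *For all such $p,p'$ and all $x\in H$,*
$$\|S_px-S_{p'}x\|\le\frac{|p-p'|}{a}\rho_p(x),\qquad\rho_{p'}(x)\le\Big(1+\frac{3|p-p'|}{a}\Big)\rho_p(x).$$

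*Proof.* Let $u=T_rx$. The point $Q_\lambda u$ is the value at $u$ of the resolvent, with parameter $\lambda$, of the maximal monotone operator $y\mapsto By+Au$. Apply (2.2) to this operator and to $F$ in
$$\|S_px-S_{p'}x\|\le\|Q_\lambda u-Q_{\lambda'}u\|+\|T_rx-T_{r'}x\|.$$
This proves the first inequality. The second follows from
$$\rho_{p'}(x)\le\rho_p(x)+2\|T_rx-T_{r'}x\|+\|S_px-S_{p'}x\|.\qquad∎$$

The next lemma says that an error in an averaged step enters the squared residual only quadratically.

**Lemma 4.** *Let $W:H\to H$ be $(1-d)$-Lipschitz, where $0\le d\le1$. Let $b\le\theta\le1-b$ and $x,\xi\in H$. Put*
$$Y=Wx-x,\qquad x'=x+\theta(Y+\xi),\qquad Y'=Wx'-x'.$$
*Then $\|Y'\|^2\le(1-bd/2)\|Y\|^2+\|\xi\|^2/b$.*

*Proof.* Let $P=Y+\xi$ and $D=(Y'-Y)/\theta$. Then $Wx'-Wx=\theta(P+D)$, so $\|P+D\|^2\le(1-d)\|P\|^2$. Equivalently, $2\langle P,D\rangle\le-d\|P\|^2-\|D\|^2$. Hence
$$
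\begin{aligned}
\|Y'\|^2&=\|Y\|^2+2\theta\langle P-\xi,D\rangle+\theta^2\|D\|^2\\
&\le\|Y\|^2-\theta d\|P\|^2-\theta(1-\theta)\|D\|^2+2\theta\|\xi\|\|D\|\\
&\le\|Y\|^2-\theta d\|P\|^2+\frac{\theta}{1-\theta}\|\xi\|^2 .
\end{aligned}
$$
Now use $\|P\|^2\ge\frac12\|Y\|^2-\|\xi\|^2$. ∎

## 3. Upper Bound Theorem

**Theorem 5.** *Assume (C1)–(C3), $16\tau\le b\mu$ and $\alpha_1\|G\|\le1$. Let $0<a\le\lambda_n\le2\alpha$ and $r_n\ge a$, and suppose that the parameters obey $\{w_n\}$. For $z\in Z$ put*
$$R=\max\{\|x_1-z\|,\ \|\gamma g(z)-Gz\|/\mu\}.$$
*Then the iteration (1.1) satisfies*
$$\Delta_n+\|x_{n+1}-x_n\|\le c_0R\,\omega_n,\qquad\rho_n\le c_0R\sqrt{\omega_n}\qquad(n\ge1),$$
*where $c_0$ depends only on $a$, $b$, $\tau$, $\alpha_1$ and an upper bound for $\|G\|$.*

*Proof.* If $R=0$, then $x_n=z$ for all $n$. Otherwise we rescale so that $R=1$. All constants in this proof depend only on the quantities listed. Put $\Gamma_n=\|x_n-z\|^2$ and $h_n=\rho_n+\sqrt{\alpha_n}$.

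*Step 1: an energy inequality.* By (2.1),
$$\|x_{n+1}-z\|\le(1-\theta_n\mu\alpha_n)\|x_n-z\|+\theta_n\mu\alpha_n,$$
so $\Gamma_n\le1$. For $x,y$ in the unit ball about $z$, we have $\|\gamma g(x)-Gy\|\le2\|G\|$. Thus
$$x_{n+1}=\beta_nx_n+\theta_nz_n+O(\alpha_n).\tag{3.1}$$
Since $T_{r_n}$ is firmly nonexpansive,
$$\|z_n-z\|^2\le\|u_n-z\|^2\le\Gamma_n-\|x_n-u_n\|^2.\tag{3.2}$$
The identity for the squared norm of a convex combination now gives
$$\Gamma_{n+1}\le\Gamma_n-b\|x_n-u_n\|^2-b^2\Delta_n^2+O(\alpha_n).$$
As $\rho_n\le2\|x_n-u_n\|+\Delta_n$, there are positive constants $c_1,c_2$ with
$$h_n^2\le c_1(\Gamma_n-\Gamma_{n+1})+c_2\alpha_n.\tag{3.3}$$

*Step 2: smoothing the parameters.* Put $p_n=(\lambda_n,r_n)$. Define nodes by $n_1=1$ and $n_{i+1}=n_i+\lceil1/s_{n_i}\rceil$. Let $\tilde p_n$ agree with $p_n$ at the nodes and be affine in $n$ between them.

Let $m=n_i\le n<n_{i+1}$. Since $s_m\le3$, the block length lies in $[1/s_m,4/s_m]$. By (1.2) and (2.3),
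$$|\tilde p_n-p_n|\le8\omega_m,\qquad|\tilde p_{n+1}-\tilde p_n|\le4\omega_ms_m.$$
Also $n-m\le\alpha_m^{-1/2}$, so $\prod_{j=m}^{n-1}(1-\tau\alpha_j)\ge1/2$. By (C2) and Lemma 2, $\omega_m\le2\omega_n$ and $s_m\le2s_n$. Therefore
$$|\tilde p_n-p_n|\le16\omega_n,\qquad|\tilde p_{n+1}-\tilde p_n|\le16\omega_ns_n.\tag{3.4}$$

*Step 3: a recursion for the smoothed residual.* Put
$$W_n=\alpha_n\gamma g+(I-\alpha_nG)S_{\tilde p_n},\qquad Y_n=W_nx_n-x_n,\qquad Y_n'=W_nx_{n+1}-x_{n+1}.$$
The map $W_n$ is $(1-\mu\alpha_n)$-Lipschitz, and $x_{n+1}=x_n+\theta_n(Y_n+\xi_n)$ with
$$\xi_n=(I-\alpha_nG)(S_{p_n}x_n-S_{\tilde p_n}x_n).$$
Lemma 3, (3.1) and (3.4) give
$$\|\xi_n\|=O(\omega_nh_n),\qquad\|Y_n\|=O(h_n),\qquad\rho_{\tilde p_n}(x_{n+1})=O(h_n).$$
By Lemma 4,
$$\|Y_n'\|^2\le(1-8\tau\alpha_n)\|Y_n\|^2+O(\omega_n^2h_n^2).$$
Next, $|\alpha_{n+1}-\alpha_n|\le\alpha_n^2\le\omega_ns_nh_n$. Together with Lemma 3 and (3.4), this yields
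$$\|Y_{n+1}-Y_n'\|=\|W_{n+1}x_{n+1}-W_nx_{n+1}\|=O(\omega_ns_nh_n).$$
Consequently
$$\|Y_{n+1}\|^2\le(1-8\tau\alpha_n)\|Y_n\|^2+O\big(\omega_ns_nh_n\|Y_n\|+\omega_n^2h_n^2\big).$$
Split the cross term according to $s_n=\sqrt{\alpha_n}+\omega_n$. By Young's inequality, the part containing $\sqrt{\alpha_n}$ is at most $4\tau\alpha_n\|Y_n\|^2+O(\omega_n^2h_n^2)$. The other part is $O(\omega_n^2h_n^2)$, because $\|Y_n\|=O(h_n)$. Hence
$$\|Y_{n+1}\|^2\le(1-4\tau\alpha_n)\|Y_n\|^2+O(\omega_n^2h_n^2).$$

*Step 4: conclusion.* Let $E_n=\|Y_n\|^2/\omega_n^2$. Lemma 2 gives $\omega_{n+1}^2\ge(1-2\tau\alpha_n)\omega_n^2$. Using (3.3), we obtain
$$E_{n+1}\le(1-2\tau\alpha_n)E_n+c_3(\Gamma_n-\Gamma_{n+1})+c_4\alpha_n.$$
Since $0\le\Gamma_n\le1$, the numbers $P_n=E_n+c_3\Gamma_n$ satisfy
$$P_{n+1}\le(1-2\tau\alpha_n)P_n+(c_3+c_4)\alpha_n.$$
Thus $P_n\le\max\{P_1,(c_3+c_4)/(2\tau)\}$, and $\|Y_n\|=O(\omega_n)$.

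By Lemma 3 and (3.4),
$$\Delta_n\le\|Y_n\|+O(\alpha_n+\omega_n\rho_n)=O(\omega_n).$$
The bound for $\|x_{n+1}-x_n\|$ follows from (3.1). Finally, (3.2) gives $\|x_n-u_n\|^2\le2\Delta_n$, so $\rho_n=O(\sqrt{\omega_n})$. ∎

## 4. Lower Bound Theorems

Throughout this section we assume (C1)–(C3). A *skew example* consists of skew-symmetric linear operators $B,F$ on a finite-dimensional Euclidean space $H$ and a unit vector $v\in H$. We take
$$C=H,\qquad A=0,\qquad\lambda_n=1,\qquad G=I,\qquad\gamma=1,\qquad g\equiv x_1=v.$$
Then $0\in Z$ and $\mu=R=1$. The iteration becomes
$$x_{n+1}=\beta_nx_n+\theta_n\{\alpha_nv+(1-\alpha_n)S_{r_n}x_n\},\qquad S_r=J_1T_r,\tag{4.1}$$
and $\|x_n\|\le1$. Put
$$K_r=B+rF,\qquad q(\psi)=\|B^2\psi\|+\|BF\psi\|+\|F^2\psi\|.$$
From $T_r=I-rF+r^2T_rF^2$, $J_1=I-B+J_1B^2$ and $J_1F=F-J_1BF$, we obtain
$$\|S_r\psi-\psi+K_r\psi\|\le9q(\psi)\qquad(0<r\le3).\tag{4.2}$$
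We shall prescribe $K_r$ as an affine function of $r$, which determines $B$ and $F$.

So that examples can be joined later, we suppose that $r_1,\dots,r_{n_0}\in[1,2]$ are given, and we put $\bar r=r_{n_0}$. For a target index $N$, a *continuation* is a choice of $r_n\in(0,3]$ for $n>n_0$ which is constant for $n\ge N$. Its oscillation and increments refer to the indices $n\ge n_0$.

We write $\nu=\alpha_N$. The number $\kappa>0$ is any number below a small threshold depending only on $b$. The constants in $O(\cdot)$ depend only on $b$, and in particular not on $\kappa$ or the dimension. The index $N$ is large in terms of $\kappa$, $b$, $n_0$ and $\{\alpha_n\}$.

**Lemma 6.** *Let $L$ be an integer with $0\le L\le1/(2\nu)$, and put $M=N-L$. Suppose that $K_{\bar r}v=0$ and that $r_n=\bar r$ for $n_0\le n<M$. Let $\psi_M=v,\psi_{M+1},\dots,\psi_N$ be vectors in $H$, and call*
$$\operatorname{err}_n=9q(\psi_n)+\|\psi_{n+1}-\psi_n+\theta_nK_{r_n}\psi_n\|$$
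*the error of step $n$. Then for $M\le n\le N$ we have $\alpha_n\le2\nu$ and*
$$\|x_n-\psi_n\|\le\kappa+\frac{9q(v)}{\nu}+4L\nu+\sum_{j=M}^{N-1}\operatorname{err}_j .$$

*Proof.* By (2.4), $M\ge N/2-1/(2\alpha_1)$ and $\alpha_M\le2\nu$. For $n_0\le n<M$, (4.1) and (4.2) give
$$\|x_{n+1}-v\|\le(1-\theta_n\alpha_n)\|x_n-v\|+\theta_n\alpha_n\cdot9q(v)/\nu .$$
Hence
$$\|x_M-v\|\le9q(v)/\nu+2\prod_{n=n_0}^{M-1}(1-b\alpha_n),$$
and the last term is at most $\kappa$ for large $N$. For $M\le n<N$, the map $\beta_nI+\theta_nS_{r_n}$ is nonexpansive. It sends $x_n$ to within $4\nu$ of $x_{n+1}$, and $\psi_n$ to within $\operatorname{err}_n$ of $\psi_{n+1}$. Summing these bounds proves the claim. ∎

**Lemma 7.** *For the constant continuation there is a skew example with $\Delta_N\ge\kappa\nu/4$ and $\rho_N\ge\sqrt{\kappa\nu}/4$.*

*Proof.* On $\mathbb R^2=\mathbb C$ take $v=1$, $F=i\sigma$ and $B=-i\bar r\sigma$, where $\sigma=\sqrt{\kappa\nu}$. Lemma 6 with $L=0$ gives $\|x_N\|\ge1/2$. Now use $T_{\bar r}=(1+i\bar r\sigma)^{-1}$ and $S_{\bar r}=(1+\bar r^2\sigma^2)^{-1}$. ∎

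The next two constructions share some notation. Given an amplitude $\varepsilon>0$, put
$$
\begin{aligned}
d_j(r)&=r-\bar r,& r^{(j)}&=\bar r&&(j\text{ odd}),\\
d_j(r)&=\bar r+\varepsilon-r,& r^{(j)}&=\bar r+\varepsilon&&(j\text{ even}).
\end{aligned}
$$
Thus $d_j(r^{(j)})=0$. At $r=r^{(j+1)}$ we have $d_j=\varepsilon$ and $d_{j\pm1}=0$.

*Stage $j$* consists of a *ramp* of $\ell$ steps followed by a *plateau* of $\ell_j$ steps. On the ramp, $r_n$ moves in equal increments from $r^{(j)}$ to $r^{(j+1)}$. On the plateau, $r_n=r^{(j+1)}$.

In the first construction, the stages carry the iterate to a vector on which $F$ is large. A small periodic oscillation of $r_n$ then drives a rotation at resonance.

**Lemma 8.** *For every $\eta\in(0,1]$ there are a skew example and a continuation, with oscillation at most $\eta$ and increments at most $\eta(\sqrt\nu+\eta)$, such that $\Delta_N\ge b\kappa^6\eta/16$.*

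*Proof. Step 1: the scales.* We distinguish two cases.

- Case 1: $\eta\le\kappa^{-4}\sqrt\nu$. Put $\varepsilon=\kappa^4\eta$ and $s=\sqrt{\nu/\kappa}$.
- Case 2: $\eta>\kappa^{-4}\sqrt\nu$. Put $\varepsilon=s=\kappa^2\eta$.

In both cases,
$$\varepsilon\le s\le\kappa^2,\qquad\nu\le\kappa s^2,\qquad\kappa^4\eta\le\varepsilon\le\eta/3,\qquad2\varepsilon s\le\eta(\sqrt\nu+\eta).\tag{4.3}$$
Put $\sigma=\kappa s$. Let $m$ be the least positive integer with $2^{1-m}\sigma\le\sqrt{\kappa\nu}$, and put $\hat\sigma_j=2^{j-m}\sigma$. In Case 1 we have $m=1$. In Case 2 we have $m\ge2$ and $\hat\sigma_1>\sqrt{\kappa\nu}/2$.

*Step 2: the parameters.* Keep $r_n=\bar r$ before an index $M$. Then perform stages $1,\dots,m-1$, with $\ell=\lceil1/s\rceil$ and $\ell_j=\lceil1/(\varepsilon\hat\sigma_j)\rceil$. Follow these by a *pulse* of $\Lambda=\lceil s^{-2}\rceil$ steps. Choose $M$ so that the pulse occupies $N-\Lambda\le n<N$.

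Let $r^*=r^{(m)}$. For $N-\Lambda\le n\le N$ put
$$r_n=r^*+\xi_n,\qquad\xi_n=\varepsilon\min\{1,s(n-N+\Lambda)\}\sin\varphi_n,\qquad\varphi_n=\sigma\sum_{j=n}^{N-1}\theta_j .$$
Then $\xi_{N-\Lambda}=\xi_N=0$. The oscillation is at most $3\varepsilon$ and the increments are at most $2\varepsilon s$, which is allowed by (4.3). We also consider a second continuation, identical except that $\xi_n=0$ throughout. Its iterates are denoted by $x_n'$.

We have $\Lambda=O(\kappa/\nu)$. In Case 2, the stages have total length $O(1/(\varepsilon\hat\sigma_1))=O(\kappa/\nu)$, since $\varepsilon>\kappa^{-2}\sqrt\nu$. So $L=N-M=O(\kappa/\nu)$.

*Step 3: the operators.* For $j<m$, define $\sigma_j$ by $\varepsilon\sigma_j\sum\theta_n=\pi/2$, where the sum runs over the $j$th plateau. Put $\sigma_m=\sigma$. Then $\sigma_j=O(\hat\sigma_j)$.

Let $e_1,\dots,e_{m+2}$ be the standard basis of $H=\mathbb R^{m+2}$. Let $E_j$ send $e_j$ to $e_{j+1}$, send $e_{j+1}$ to $-e_j$, and vanish on the other basis vectors. Put
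$$v=e_1,\qquad K_r=-\sum_{j=1}^md_j(r)\sigma_jE_j-\sigma E_{m+1}.$$
The matrices $B$ and $F$ are tridiagonal, with norms $O(\sigma)$. For $j\le m$, we have $q(\psi)=O(\hat\sigma_j^2)$ for unit vectors $\psi\in\operatorname{span}(e_j,e_{j+1})$. In particular $q(v)=O(\kappa\nu)$. Also $K_{\bar r}v=0$.

*Step 4: the iterate reaches $e_m$.* On the $j$th ramp, take $\psi_n=e_j$. Each step has error $O(\varepsilon\hat\sigma_j+\hat\sigma_j^2)$, so the ramp contributes $O(\hat\sigma_j)$.

On the $j$th plateau, $K_{r_n}$ acts on $\operatorname{span}(e_j,e_{j+1})$ as $-\varepsilon\sigma_jE_j$. Take $\psi_{n+1}=\exp(\theta_n\varepsilon\sigma_jE_j)\psi_n$. This carries $e_j$ exactly to $e_{j+1}$, with total error $O(\ell_j\hat\sigma_j^2)=O(\hat\sigma_j/\varepsilon)$. Stages occur only in Case 2, where they together contribute $O(\sigma/\varepsilon)=O(\kappa)$.

During the pulse, take $\psi_n=e_m$. The total error there is $O(\Lambda(\varepsilon\sigma+\sigma^2))=O(\kappa)$. Lemma 6 gives
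$$x_n=e_m+O(\kappa)\qquad(N-\Lambda\le n\le N).\tag{4.4}$$

*Step 5: resonance.* Put $y_n=x_n-x_n'$. Then $y_{N-\Lambda}=0$, and during the pulse
$$y_{n+1}=\{\beta_nI+\theta_n(1-\alpha_n)S_{r^*}\}y_n+\theta_n(1-\alpha_n)(S_{r_n}-S_{r^*})x_n .$$
By the resolvent identity and (4.4),
$$(S_{r_n}-S_{r^*})x_n=-\xi_nJ_1T_{r_n}FT_{r^*}x_n=-\xi_n\big(Fe_m+O(\kappa\sigma)\big).$$
It follows that $\|y_n\|=O(\varepsilon\sigma\Lambda)$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(e_{m+1},e_{m+2})$. Identify this plane with $\mathbb C$ by $e_{m+1}=1$ and $e_{m+2}=i$. Since $d_m(r^*)=0$, we have $\Pi K_{r^*}=-i\sigma\Pi$. Also $\Pi Fe_m=(-1)^m\sigma$.

By (4.2), the operator in braces is $I-\theta_nK_{r^*}+O(\sigma^2+\nu)$. Since $(\sigma^2+\nu)\Lambda=O(\kappa)$, we obtain
$$\Pi y_{n+1}=e^{i\theta_n\sigma}\,\Pi y_n+(-1)^{m-1}\sigma\theta_n\xi_n+O(\kappa\varepsilon\sigma).$$
Summing over the pulse, and using $\varphi_{n+1}=\varphi_n+O(\sigma)$, gives
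$$(-1)^{m-1}\Pi y_N=\sigma\sum_{n=N-\Lambda}^{N-1}\theta_n\xi_ne^{i\varphi_n}+O(\kappa\varepsilon\sigma\Lambda).\tag{4.5}$$
The sum $\sigma\sum\theta_n\sin^2\varphi_n$ is a Riemann sum, with mesh at most $\sigma$, for $\sin^2$ on an interval of length between $b\sigma\Lambda$ and $\sigma\Lambda$. As $\sigma\Lambda\ge1/\kappa$,
$$\sum\theta_n\sin^2\varphi_n\ge\Lambda\big(b/2-O(\kappa)\big).$$
The minimum in the definition of $\xi_n$ differs from $1$ for only $O(1/s)=O(\kappa\Lambda)$ indices. Taking imaginary parts in (4.5), we find $\|\Pi y_N\|\ge b\varepsilon\sigma\Lambda/4$. By (4.2),
$$\|(I-S_{r^*})y_N\|\ge\sigma\|\Pi y_N\|-O(\sigma^2\|y_N\|)\ge b\varepsilon\sigma^2\Lambda/8\ge b\kappa^6\eta/8.$$
Both continuations have $r_N=r^*$. Hence $(I-S_{r^*})y_N$ is the difference of their residual vectors, and one of them has $\Delta_N\ge b\kappa^6\eta/16$. ∎

In the second construction, a bump function is translated through a sequence of shears. Each shear is switched off while the bump crosses its edge, so the bump is never deformed.

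**Lemma 9.** *Let $\kappa^{-5}\nu^{3/2}\le\delta\le1$. There are a skew example and a continuation, with oscillation at most $\kappa$ and increments at most $\kappa\delta$, such that*
$$\rho_N^2\ge\tfrac14\kappa^5\min\{\sqrt\delta,\ \delta/\sqrt\nu\}.$$

*Proof. Step 1: the scales and the parameters.* Put
$$s=\delta+\nu/\kappa\le2,\qquad\varepsilon=\kappa\delta/s,\qquad\sigma=\kappa^2\sqrt s .$$
We claim that
$$\sigma\le3\kappa\varepsilon,\qquad\varepsilon\ge\kappa^{-5/2}\sqrt\nu .\tag{4.6}$$
The first inequality is equivalent to $s^{3/2}\le3\delta$. If $\delta\ge\nu/\kappa$, both inequalities follow from $s\le2\delta$, since $N$ is large. Otherwise they follow from $s\le2\nu/\kappa$ and $\delta\ge\kappa^{-5}\nu^{3/2}$.

Let $m$ be the least positive integer with $2^{1-m}\sigma\le\sqrt{\kappa\nu}$. Put
$$\sigma_j=2^{j-m}\sigma\quad(1\le j\le m),\qquad\sigma_{m+1}=\sqrt{\kappa\varepsilon\sigma}.$$
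The minimality of $m$ and the bound $\kappa s/\nu\ge1$ give $\sigma_1\ge\kappa^{3/2}\sqrt\nu$ and $m\le2\kappa s/\nu$. Moreover $\sigma_m\le\sqrt3\,\sigma_{m+1}$ and $\sigma_{m+1}=O(\kappa)$.

Keep $r_n=\bar r$ before $M$. Then perform stages $1,\dots,m$, with $\ell=\lceil1/s\rceil$ and $\ell_j=\lceil2/(b\varepsilon\sigma_j)\rceil$, ending at step $N-1$. Keep $r_n$ constant afterwards. The oscillation is $\varepsilon\le\kappa$, and the increments are at most $\varepsilon s=\kappa\delta$. By (4.6),
$$L=N-M=O\big(m/s+1/(\varepsilon\sigma_1)\big)=O(\kappa/\nu).$$

*Step 2: the trajectory.* Define $X(n)\in\mathbb R^{m+1}$ by $X(M)=0$ and, for $n$ in stage $j$,
$$X_i(n+1)=X_i(n)+\theta_nd_i(r_n)\sigma_i\quad(i\le j),\qquad X_i(n+1)=0\quad(i>j).$$
Every coordinate is nondecreasing in $n$. Let $X_j^*\ge0$ be the value of $X_j$ at the first index of the $j$th plateau. Once that plateau is completed, $X_j\ge X_j^*+2$.

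Fix a real function $\phi\in C_c^\infty(0,1)$ with $\|\phi\|_2=1$. Note that $\|\phi'\|_2\ge1$. In $L^2(\mathbb R^{m+1})$ define the unit vectors
$$\psi_n(t)=\prod_{i=1}^{m+1}\phi\big(t_i-X_i(n)\big),\qquad v=\psi_M .$$

*Step 3: the operators.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. On $C_c^\infty(\mathbb R^{m+1})$ define
$$D_1=\partial_1,\qquad D_{j+1}=\chi(t_j-X_j^*)\,\partial_{j+1},\qquad K_r=\sum_{j=1}^{m+1}d_j(r)\sigma_jD_j .$$
Each $D_j$ is skew-symmetric, because its coefficient does not depend on $t_j$. By the product form of $\psi_n$, its derivatives of order at most three have norm $O(1)$, whatever $m$ is. Hence $\|D_iD_j\psi_n\|=O(1)$.

Near the support of $\psi_n$, the coefficient of $D_{i+1}$ is $0$ if $X_i(n)\le X_i^*$, and it is $1$ if $X_i(n)\ge X_i^*+2$. In particular, $K_{\bar r}v=0$ and $q(v)=O(\sigma_1^2)=O(\kappa\nu)$.

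Let $n$ lie in stage $j$. Near the support of $\psi_n$ we have $D_i=\partial_i$ for $i\le j$, and $D_i=0$ for $i\ge j+2$. The remaining operator $D_{j+1}$ vanishes there during the ramp, and its factor $d_{j+1}(r_n)$ vanishes during the plateau. Throughout the stage, therefore,
$$K_{r_n}\psi_n=\sum_{i\le j}d_i(r_n)\sigma_i\,\partial_i\psi_n .$$
Taylor's formula gives $\|\psi_{n+1}-\psi_n+\theta_nK_{r_n}\psi_n\|=O(\sigma_j^2)$. Moreover, $q(\psi_n)$ is $O(\sigma_j^2)$ on the ramp and $O(\sigma_{j+1}^2)$ on the plateau. By (4.6), the errors sum to
$$O\Big(\frac{\sigma^2}{s}+\sum_{j<m}\frac{\sigma_j}{\varepsilon}+\frac{\sigma_{m+1}^2}{\varepsilon\sigma}\Big)=O(\kappa).$$

Put $\psi'=\partial_{m+1}\psi_N$. Near the support of $\psi_N$, every $D_j$ equals $\partial_j$. The vectors $\partial_j\psi_N$ are mutually orthogonal, since $\int\phi\phi'=0$. Thus
$$|\langle F\psi_N,\psi'\rangle|=\sigma_{m+1}\|\phi'\|_2^2,\qquad\|F\psi'\|=O(\sigma_{m+1}),\qquad\|F^2\psi'\|=O(\sigma_{m+1}^2).\tag{4.7}$$

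*Step 4: reduction to matrices.* Let $H$ be the span of $\psi_M,\dots,\psi_N,\psi'$ and their images under $B$ and $F$. Let $P$ be the orthogonal projection onto $H$, and replace $B,F$ by $PB|_H$ and $PF|_H$. The new operators are skew-symmetric. They agree with the old ones on the vectors $\psi_n$ and $\psi'$, and they do not increase the terms of $q$ at these vectors. All the estimates above therefore remain valid, and Lemma 6 gives $x_N=\psi_N+O(\kappa)$.

For $r=r_N\ge1$, we have $T_r^*=I+rF+r^2T_r^*F^2$. By (4.7),
$$\langle x_N-u_N,\psi'\rangle=-r\langle x_N,F\psi'\rangle+O(\sigma_{m+1}^2)=r\langle F\psi_N,\psi'\rangle+O(\kappa\sigma_{m+1}).$$
Since $\|\psi'\|=\|\phi'\|_2\ge1$, it follows that $\rho_N\ge\sigma_{m+1}/2$. Finally,
$$\sigma_{m+1}^2=\kappa^4\delta/\sqrt s\ge\kappa^5\min\{\sqrt\delta,\ \delta/\sqrt\nu\}.\qquad∎$$

**Theorem 10.** *Assume (C1)–(C3), and let $0<\vartheta\le1/2$. There is $c=c(b,\vartheta)>0$ with the following property. Given $r_1,\dots,r_{n_0}\in[1,2]$, for every sufficiently large $N$ there are a skew example and a continuation such that*
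$$|r_j-r_n|\le\vartheta\min\{1,w_n(j-n)\}\qquad(n_0\le n<j)\tag{4.8}$$
*and $\Delta_N\ge c\,\omega_N$. If the moduli are linear, there are also a skew example and a continuation satisfying (4.8) and $\rho_N\ge c\sqrt{\omega_N}$.*

*In particular, taking $n_0=1$, $r_1=3/2$ and $\vartheta=1/2$, these lower bounds hold with $r_n\in[1,2]$ obeying $\{w_n\}$.*

*Proof.* Fix a small $\kappa\le\vartheta$. A continuation is constant from $N$ on, and $w_n\ge w_N$ for $n\le N$. So it suffices to check (4.8) with $w_N$ in place of $w_n$.

Apply Lemma 8 with $\eta=\vartheta w_N(1/s_N)=\vartheta(\omega_N-\nu)\le\vartheta$. By (2.3),
$$|r_j-r_n|\le\eta\min\{1,s_N(j-n)\}\le\vartheta\min\{1,w_N(j-n)\}.$$
This example has $\Delta_N$ at least a constant multiple of $\omega_N-\nu$. The example of Lemma 7 has $\Delta_N\ge\kappa\nu/4$. The better of the two proves the first claim.

For linear moduli, put $\delta=\delta_N$. Lemma 2 gives $\omega_N\le\nu+\min\{\sqrt\delta,\delta/\sqrt\nu\}$. If $\delta<\kappa^{-5}\nu^{3/2}$, then $\omega_N\le2\kappa^{-5}\nu$, and Lemma 7 suffices. Otherwise take the better of Lemmas 7 and 9. ∎

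These examples depend on $N$. A single problem shows that the orders cannot be improved by any factor tending to zero.

**Theorem 11.** *Assume (C1)–(C3), and let $0<\zeta_n\to0$. There are skew-adjoint operators $B,F$ on $\ell^2$, a unit vector $v$, and $r_n\in[1,2]$ obeying $\{w_n\}$, such that (4.1) satisfies*
$$\limsup_{n\to\infty}\frac{\Delta_n}{\zeta_n\omega_n}=\infty .$$
*For linear moduli there is also such a problem with $\limsup_{n}\rho_n/(\zeta_n\sqrt{\omega_n})=\infty$.*

*Proof.* Start with $N_0=1$ and $r_1=3/2$. At step $i\ge1$, apply Theorem 10 with $n_0=N_{i-1}$ and $\vartheta=2^{-i-1}$, and let $c_i$ be its constant. Choose $N=N_i>N_{i-1}$ so large that also $\zeta_{N_i}\le4^{-i}c_i$. Keep the resulting $r_n$ for $n\le N_i$, and denote the example by $(B_i,F_i,v_i)$.

The sequence $r_n-3/2$ is a sum of sequences, the $i$th of which varies only between $N_{i-1}$ and $N_i$. By (4.8) and the monotonicity of $w_n(t)$ in $n$ and $t$, the $i$th summand changes by at most $2^{-i-1}\min\{1,w_n(j-n)\}$ between any indices $n<j$. Hence $r_n\in[1,2]$, so the induction can continue, and $\{r_n\}$ obeys $\{w_n\}$.

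Let $B=\bigoplus B_i$ and $F=\bigoplus F_i$ on their natural domains, and let $v=\sum2^{-i/2}v_i$. These operators are skew-adjoint, hence maximal monotone, and (4.1) acts blockwise. By linearity, $\Delta_{N_i}\ge2^{-i/2}c_i\omega_{N_i}$. This proves the first claim, and the argument for $\rho_n$ is identical. ∎

## 5. Applications

Fix $a\in(0,1]$, a bound $g_0\ge1$ for $\|G\|$, and sequences satisfying (C1)–(C3). Let $\mathcal D_n$ and $\mathcal R_n$ be the suprema of $\Delta_n/R$ and $\rho_n/R$ over all spaces, data with $R>0$, and parameters allowed by Theorem 5. We write $\asymp$ for equality up to constant factors for large $n$.

**Theorem 12.** *Under these assumptions, $\mathcal D_n\asymp\omega_n$. Furthermore:*

1. *$\mathcal D_n=O(\alpha_n)$ if and only if $w_n(\alpha_n^{-1/2})=O(\alpha_n)$.*
2. *If $w_n(t)=\delta_nt^p$ with $0\le p\le1$, then $\mathcal D_n\asymp\alpha_n+\min\{\delta_n^{1/(1+p)},\ \delta_n\alpha_n^{-p/2}\}$.*
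3. *If the moduli are linear, then $\mathcal R_n\asymp\sqrt{\mathcal D_n}$.*

*Proof.* Theorems 5 and 10, together with Lemma 2, give everything except (1). Since $s_n\ge\sqrt{\alpha_n}$, we have $\omega_n\le\alpha_n+w_n(\alpha_n^{-1/2})$. Conversely, if $\omega_n=O(\alpha_n)$, then $s_n=O(\sqrt{\alpha_n})$. By (2.3), $w_n(\alpha_n^{-1/2})=O(w_n(1/s_n))=O(\alpha_n)$. ∎

For example, let $\alpha_n=h/(n+n_*)$, where $h\ge\max\{1,q\}/\tau$ and $n_*\ge hg_0$. Under the restriction
$$|\lambda_{n+1}-\lambda_n|+|r_{n+1}-r_n|\le(n+n_*)^{-q},$$
the exact worst-case orders are as follows.

| Range of $q$ | $\mathcal D_n$ | $\mathcal R_n$ |
|---|---|---|
| $0\le q\le1$ | $n^{-q/2}$ | $n^{-q/4}$ |
| $1\le q\le3/2$ | $n^{1/2-q}$ | $n^{1/4-q/2}$ |
| $q\ge3/2$ | $n^{-1}$ | $n^{-1/2}$ |

If only the amplitude is restricted, by $w_n\equiv(n+n_*)^{-q}$, then $\mathcal D_n\asymp n^{-\min\{1,q\}}$.

We turn to the equilibrium scheme of [6, Theorem 13]. Let $f:C\times C\to\mathbb R$ vanish on the diagonal and satisfy $f(x,y)+f(y,x)\le0$. Suppose that $f$ is upper hemicontinuous in $x$, and convex and lower semicontinuous in $y$. By [13], the resolvent $T_r$ of $f$ is the resolvent of a maximal monotone operator $A_f$. The domain of $A_f$ lies in $C$, and its zeros are the equilibria of $f$.

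Let $U:C\to H$ satisfy, for some $\varkappa<1$,
$$\|Ux-Uy\|^2\le\|x-y\|^2+\varkappa\|(I-U)x-(I-U)y\|^2,$$
and suppose that some equilibrium of $f$ is a fixed point of $U$.

**Theorem 13.** *In (1.1), let $u_n=T_{r_n}x_n$ and $z_n=(1-t_n)Uu_n+t_nu_n$, where $\varkappa\le t_n\le1-a$. Under the remaining hypotheses of Theorem 5, with $\lambda_n=1-t_n$, its upper bounds hold for this scheme. The lower bounds of Theorem 10 also hold for this scheme, with $t_n=0$, a linear firmly nonexpansive $U$, and a bilinear $f$.*

*Proof.* The mapping $A=I-U$ is $(1-\varkappa)/2$-inverse-strongly monotone. Theorem 5 therefore applies with $B=0$ and $F=A_f$.

Conversely, given a skew example, put $U=(I+B)^{-1}$ and $f(x,y)=\langle Fx,y\rangle=\langle Fx,y-x\rangle$ on $C=H$. The resolvent of $f$ is $(I+rF)^{-1}$, so the scheme with $t_n=0$ is exactly (4.1). ∎

The proofs of Section 4 use only $0\le\beta_n\le1-b$. The lower bounds thus hold for Liu's unaveraged scheme too.

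Three questions remain outside these results. We have not determined the exact order of $\mathcal R_n$ for nonlinear moduli. We have not treated $\alpha_n=h/n$ with small $h$. Finally, the lower bounds concern the class of all sequences obeying given moduli, and a particular sequence in the class may do better.

## References

[1] J. Bourgain, *Growth of Sobolev norms in linear Schrödinger equations with quasi-periodic potential*, Comm. Math. Phys. 204 (1999), 207–247.

[2] H. Cheval, *Rates of asymptotic regularity of the Tikhonov–Mann iteration for families of mappings*, arXiv:2304.11366.

[3] H. Cheval and L. Leuştean, *Linear rates of asymptotic regularity for Halpern-type iterations*, arXiv:2303.05406.

[4] B. Dinis and P. Pinto, *Effective metastability for a method of alternating resolvents*, arXiv:2101.12675.

[5] P. Firmino and L. Leuştean, *Quantitative results on a generalized viscosity approximation method*, arXiv:2512.09968.

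[6] M. Hojo and W. Takahashi, *Approximation of common solutions for monotone inclusion problems and equilibrium problems in Hilbert spaces*, Nihonkai Math. J. 23 (2012), 115–134.

[7] L. Leuştean and P. Pinto, *Rates of asymptotic regularity for the alternating Halpern–Mann iteration*, Optim. Lett. 18 (2024), 529–543.

[8] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. 15 (2021), 405–418.

[9] Y. Liu, *A general iterative method for equilibrium problems and strict pseudo-contractions in Hilbert spaces*, Nonlinear Anal. 71 (2009), 4852–4861.

[10] G. Marino and H.-K. Xu, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. 318 (2006), 43–52.

[11] R. T. Pierrehumbert, *Tracer microstructure in the large-eddy dominated regime*, Chaos Solitons Fractals 4 (1994), 1091–1110.

[12] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim. 27 (2017), 640–660.

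[13] S. Takahashi, W. Takahashi, and M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl. 147 (2010), 27–41.
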